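# The Largest Maximum Likelihood Support Size of Unique-Singleton Patterns

Claude

*Autonomous unpublished manuscript*

***Abstract*—Acharya, Orlitsky, and Pan showed that if exactly one of the $m$ symbols in a pattern appears once, then its pattern maximum likelihood (PML) distribution has at most $2(m-1)$ elements. We find the best possible bound for every $m$. It is the largest $k$ satisfying $1-m/k\le(1-1/k)^{2m-1}$, which is about $1.255m$. We also bound the support size by a sum over the observed multiplicities, and extend this bound to patterns in which a constant fraction of the symbols may appear once.**

## I. Introduction

A sample from a large alphabet usually misses some of its elements, and estimating their number is an old statistical problem [1], [2]. Likelihood methods for this problem can be very unstable, as discussed for Poisson mixtures by Wang and Lindsay [3]. It is therefore natural to ask how many unseen elements such a method can postulate.

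We study this question for *pattern maximum likelihood (PML)*, introduced by Orlitsky, Santhanam, Viswanathan, and Zhang [4]. PML retains only the information of which observations are equal, and selects the distribution that makes this information most likely. Its consistency was proved in [5], and its optimality for several estimation tasks in [6], [7].

Less is known about the PML distribution itself. Suppose that the sample has $m$ distinct symbols, and call a symbol that appears once a *singleton*. Without singletons, the PML support size is at most $(3m-1)/2$ [4]. With exactly one singleton, Acharya, Orlitsky, and Pan [8] bounded it by $2(m-1)$. With two, the support can be infinite [9]. Further PML distributions were computed in [10], [11], with the computations for lengths up to 14 in [10] relying on unproved assumptions, one of them on the support size. To our knowledge, the bounds of [4] and [8] have not been improved for general $m$.

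Our main result, Theorem 5, determines the largest PML support size of an $m$-symbol pattern with one singleton, for every $m$. The number of unseen elements, previously bounded by $m-2$, is at most about $0.255m$. The maximum is attained when all other symbols appear twice.

We also show that a symbol appearing $\mu\ge2$ times contributes at most $\alpha(\mu)$ to the support size, where $\alpha(\mu)\approx1+e^{-\mu}$ for large $\mu$. This locates the multiplicity above which PML postulates no unseen elements. Finally, we prove that the support size remains linear in $m$ in the presence of many singletons, provided that enough symbols appear twice.

## II. Notation

We follow the notation of [8]. The *pattern* $\overline\psi$ of a sequence is obtained by numbering its symbols in order of first appearance. For example, *banana* has pattern 123232. A pattern has length $n$ and $m$ distinct symbols, and we assume $m\ge2$. Only its multiplicities matter, so we order them as $\mu_1\ge\dots\ge\mu_m$ and write $\overline\psi=1^{\mu_1}\cdots m^{\mu_m}$.

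Let $\varphi_1$ be the number of singletons, and $\varphi_2$ the number of *doubletons*, the symbols appearing twice. A pattern is *unique-singleton* if $\varphi_1=1$.

A distribution $P$ consists of discrete probabilities $p_1\ge p_2\ge\cdots$ and a continuous part $p_0=1-\sum_{a\ge1}p_a$. It is *discrete* if $p_0=0$. We write $P(\overline\psi)$ for the probability that $n$ independent draws have pattern $\overline\psi$. A *PML distribution* $\widehat P$ maximizes $P(\overline\psi)$, and $\widehat k$ is the number of its positive discrete probabilities. Our results hold for every maximizer.

We use the following published facts.

1. A maximizer exists, and $\widehat k$ is finite [4, Theorem 1 and Corollary 5].
2. If $\varphi_1\le1$, then $\widehat P$ is discrete, so $\widehat k\ge m$ [4, Theorem 2].
3. Unique-singleton patterns with $m=2$ or $m=3$ have $\widehat k=m$ [4, Theorem 10], [8, Theorem 4].

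For $x>1$ let
$$A(x)\stackrel{\text{def}}{=}x\ln\frac{x}{x-1}=\sum_{i\ge0}\frac{x^{-i}}{i+1}.$$
This function decreases from $\infty$ to 1, and the series shows that
$$A(x)\le1+\frac1{2(x-1)},\qquad -A'(x)\le\frac1{2(x-1)^2}.\tag{1}$$
For $\mu\ge2$, define $\alpha(\mu)$ by $A(\alpha(\mu))=\mu$, or equivalently by
$$\alpha(\mu)\left(1-e^{-\mu/\alpha(\mu)}\right)=1.\tag{2}$$
Then $\alpha$ decreases to 1. For example, $\alpha(2)\approx1.2550$, $\alpha(3)\approx1.0633$, and $\alpha(4)\approx1.0202$.

## III. Results

The first lemma converts a lower bound on the PML probabilities into an upper bound on their number. Let
$$\gamma(\ell)\stackrel{\text{def}}{=}\frac{e^\ell-1}{e^\ell-1-\ell},$$
a decreasing function of $\ell>0$.

*Lemma 1:* If $\widehat P$ is discrete and all its probabilities are at least $\ell/n$, where $\ell>0$, then
$$\widehat k<\sum_{i:\,\mu_i\ge2}\alpha(\mu_i)+\gamma(\ell)\,\varphi_1.\qquad■$$

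When there are no singletons, the value of $\ell$ is irrelevant.

*Corollary 2:* If $\varphi_1=0$, then $\widehat k<\sum_{i=1}^m\alpha(\mu_i)$. ■

For these patterns, Theorem 6 in [4] gives $\widehat k\le m+(m-1)/(2^{\mu_m}-2)$. For example, if one symbol appears twice and 100 appear four times, that bound is 151, while Corollary 2 gives 103. None of the constants $\alpha(\mu)$ can be lowered, since by Corollary 15 in [4], $\widehat k/m\to\alpha(\mu)$ when all multiplicities equal $\mu$.

A singleton could be explained by elements of very small probability, for which Lemma 1 says little. The next lemma excludes such elements in the cases we need.

*Lemma 3:* Consider a unique-singleton pattern. If $\widehat k\ge m+2$, or if $\widehat k=m+1$ and $\varphi_2=0$, then all probabilities in $\widehat P$ exceed $1.35/n$. ■

*Theorem 4:* Every unique-singleton pattern satisfies
$$\widehat k<\sum_{i=1}^{m-1}\alpha(\mu_i)+1.9.\qquad■$$

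Theorem 3 in [8] states that these patterns have $\widehat k\le2(m-1)$. Theorem 4 reduces the factor 2 to $\alpha(2)$, and a finer argument gives the exact maximum. Define
$$K(m)\stackrel{\text{def}}{=}\max\left\{k\in\mathbb N:\ k\ge m,\ \ 1-\frac mk\le\Big(1-\frac1k\Big)^{2m-1}\right\}.$$

*Theorem 5:* For all $m\ge2$, every unique-singleton pattern with $m$ symbols satisfies
$$\widehat k\le K(m),$$
with equality for $1^22^2\cdots(m-1)^2m$. Moreover,
$$\lfloor\alpha(2)m\rfloor\le K(m)<\alpha(2)m+0.65.\qquad■$$

By Corollary 2, $K(m)$ is also the maximum over all $m$-symbol patterns with at most one singleton. Table I compares it with the earlier bound.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 12 | 20 | 100 |
|---|---|---|---|---|---|---|---|---|---|---|
| $2(m-1)$ | 2 | 4 | 6 | 8 | 10 | 12 | 14 | 22 | 38 | 198 |
| $K(m)$ | 2 | 3 | 5 | 6 | 7 | 8 | 10 | 15 | 25 | 125 |

TABLE I. THE BOUND OF [8, THEOREM 3] AND THE LARGEST SUPPORT SIZE

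It was shown in [4] that $\widehat k=m$ when $\mu_m>\log_2(m+1)$. The correct threshold is given by the natural logarithm, and a singleton raises it by at most a constant.

*Corollary 6:* We have $\widehat k=m$ if $\mu_m\ge(1+\frac1m)\ln(m+1)$, and also if $\mu_m=1$ and $\mu_{m-1}\ge\ln m+3$. Conversely, if all multiplicities equal $r$, where $2\le r\le\ln(m+1)$, then $\widehat k>m$. ■

Lemma 1 in [8] shows that if $(\mu_i-\mu_j)^2\le\mu_i+\mu_j$ for all $i,j$, then the uniform distribution is optimal among those with $m$ elements. Hence, for example, every pattern with $m\le15$ and multiplicities between 3 and 6 has PML distribution $(1/m,\dots,1/m)$. The earlier threshold covered this whole range of multiplicities only for $m\le6$.

With two or more singletons, some further assumption is necessary. For $r\ge3$, the PML distribution of $1^r23$ has a continuous part [9]. The last theorem gives a sufficient condition.

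*Theorem 7:* If $\varphi_2\ge1$ and
$$\varphi_1\le\frac{\varphi_2}{12\ln(50m/\varphi_2)},$$
then $\widehat P$ is discrete and
$$\widehat k<\sum_{i:\,\mu_i\ge2}\alpha(\mu_i)+4\varphi_1<\frac{4m}3.\qquad■$$

For example, if half of the symbols are doubletons, the theorem allows up to $m/111$ singletons, whatever the remaining multiplicities. We have not optimized its constants.

## IV. Proofs

Throughout, $P$ is a PML distribution with discrete probabilities $p_1\ge\dots\ge p_k>0$, and
$$\lambda_a\stackrel{\text{def}}{=}np_a,\qquad\lambda\stackrel{\text{def}}{=}\lambda_k,\qquad d\stackrel{\text{def}}{=}k-m.$$
We call $1,\dots,m$ *symbols* and $1,\dots,k$ *elements*.

An *assignment* is a map $\sigma:\{1,\dots,m\}\to\{0,\dots,k\}$ that uses each element at most once and sends only singletons to 0. Its *weight* is $\prod_ip_{\sigma(i)}^{\mu_i}$, and $P(\overline\psi)$ is the sum of all weights. The same formula defines $Q(\overline\psi)$ for any finite nonnegative vector $Q$, whose total mass we denote by $|Q|$. Homogeneity and the optimality of $P$ give
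$$Q(\overline\psi)\le|Q|^nP(\overline\psi).\tag{3}$$

Draw an assignment with probability proportional to its weight under $P$, and let $X_a$ be the total multiplicity assigned to $a$. For $a\ge1$ put
$$z_a=\Pr(X_a=0),\qquad s_a=\Pr(X_a=1),\qquad v_a=\Pr(X_a\ge2).$$
Since (3) is an equality at $Q=P$, differentiating in any positive coordinate yields
$$\mathbb EX_a=\lambda_a\qquad(0\le a\le k).\tag{4}$$
This is the fixed-point equation of the EM algorithm for PML [12]. Applying (3) to $P$ with element $a$ deleted yields
$$z_a\le(1-p_a)^n<e^{-\lambda_a}.\tag{5}$$
If $P$ is discrete, exactly $d$ elements are unused, so $\sum_az_a=d$.

We also use the increasing function $\rho(x)=x/(1-e^{-x})$. By (5), for any $b>0$,
$$\lambda_a\ge b(1-z_a)\quad\text{implies}\quad\rho(\lambda_a)>b.\tag{6}$$

*Proof of Lemma 1:* Set $\alpha(0)=0$ and $\alpha(1)=\gamma(\ell)$. Fix an element $a$, and let $c_a=1-(1+\lambda_a)e^{-\lambda_a}>0$. For all $\mu\ge1$,
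$$c_a\,\alpha(\mu)\ge1-\mu e^{-\lambda_a}.$$
For $\mu=1$ this says that $\gamma(\ell)\ge\gamma(\lambda_a)$. For $\mu\ge2$ it follows from (2) and the tangent bound $e^{-x}\ge e^{-\lambda_a}(1+\lambda_a-x)$ at $x=\mu/\alpha(\mu)$. Taking expectations and using (4) and (5),
$$c_a\,\mathbb E\alpha(X_a)\ge1-z_a-\lambda_ae^{-\lambda_a}>c_a.$$
Thus $\mathbb E\alpha(X_a)>1$ for each of the $k$ elements. The lemma follows because $\sum_a\alpha(X_a)=\sum_i\alpha(\mu_i)$ with probability one. ■

*Proof of Corollary 2:* By Fact 2, Lemma 1 applies with $\ell=\lambda$. ■

*Proof of Lemma 3:* We first show that the smallest element is at least as likely to carry a repeated symbol as to carry the singleton. As in [4] and [8], we start by merging the two smallest probabilities.

Let $x=p_k$, $y=p_{k-1}$, and $t=x/y\le1$. Let $Z_i$ be the total weight of the assignments of all symbols except $i$ to the elements $1,\dots,k-2$. Define $Z_{ij}$ likewise, omitting both $i$ and $j$. The singleton is symbol $m$. Put
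$$G(\xi)=\sum_{j<m}\xi^{\mu_j}Z_j,\qquad H(\xi)=\sum_{j<m}\xi^{\mu_j}Z_{jm},\qquad B=\sum_{\substack{i,j<m\\ i\ne j}}x^{\mu_i}y^{\mu_j}Z_{ij}.$$
Classifying assignments by the symbols on elements $k$ and $k-1$, we get
$$s_kP(\overline\psi)=xZ_m+xH(y),\qquad v_kP(\overline\psi)=G(x)+yH(x)+B.\tag{7}$$
An assignment counted by $Z_{jm}$ leaves $d$ of the first $k-2$ elements available for the singleton, each of probability at least $y$. Hence
$$Z_{jm}\le\frac{Z_j}{dy}\qquad(j<m).\tag{8}$$

The next claim uses the classical exchange along alternating paths from the theory of matchings, see for example [13].

*Claim 1:* For distinct $i,j<m$, we have $Z_{ij}Z_m\le Z_jZ_{im}+Z_{jm}Z_i$.

*Proof:* Take $\sigma$ counted by $Z_{ij}$ and $\sigma'$ counted by $Z_m$, and view them as matchings between symbols and elements. Only $\sigma'$ covers $i$, so the component of $i$ in their union is a path starting at $i$. This path enters elements by edges of $\sigma'$ and symbols by edges of $\sigma$. It therefore ends either at an element or at the symbol $m$.

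Exchange the edges of the two matchings along the path. In the first case the new matchings omit $\{j\}$ and $\{i,m\}$. In the second they omit $\{j,m\}$ and $\{i\}$. The product of the weights is preserved, and repeating the exchange recovers $(\sigma,\sigma')$. The map is thus injective, which proves the claim.

*Claim 2:* $s_k\le v_k$.

*Proof:* Replacing $x$ and $y$ by the single probability $x+y$ cannot increase $P(\overline\psi)$. After cancelling common terms, this says that
$$\sum_{j<m}\big((x+y)^{\mu_j}-x^{\mu_j}-y^{\mu_j}\big)Z_j\le xH(y)+yH(x)+B.$$
By (8),
$$B\ge\sum_{j<m}y^{\mu_j}Z_j\left[(1+t)^{\mu_j}-1-t^{\mu_j}-\frac{t+t^{\mu_j}}d\right].$$
If $d\ge2$, each bracket is at least $2t-2t/d\ge2t/d$. If $d=1$, then $\mu_j\ge3$ by assumption, so
$$(1+t)^{\mu_j}-1-t^{\mu_j}\ge3t+3t^{\mu_j-1},$$
and each bracket is at least $2t$. In both cases,
$$B\ge\frac{2t}d\,G(y)>0,\tag{9}$$
where $G(y)>0$ because $k-2\ge m-1$.

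By (8) and (9), $xH(y)\le B$. By Claim 1 and (8), $Z_{ij}Z_m\le2Z_iZ_j/(dy)$. Multiplying by $x\cdot x^{\mu_i}y^{\mu_j}$ and summing,
$$xZ_mB\le\frac{2t}d\,G(x)G(y)\le G(x)B.$$
Hence $xZ_m\le G(x)$, and (7) proves the claim.

Suppose now that $d=1$ and $\varphi_2=0$. By (4) and Claim 2, $\lambda\ge s_k+3v_k\ge2(1-z_k)$. Since $\rho(1.35)<2$, (6) gives $\lambda>1.35$.

Suppose next that $d\ge2$. Then $\lambda\ge s_k+2v_k\ge\frac32(1-z_k)$. Since $\rho(3/4)<3/2$, we get $\lambda>3/4$.

To improve this, fix the positions of the repeated symbols and suppose that they avoid element $k$. The singleton can go to $k$ or to one of $d$ other elements, none of smaller probability. Therefore $s_k\le z_k/d$, and
$$\lambda\ge2(1-z_k)-s_k\ge2-\Big(2+\frac1d\Big)z_k.\tag{10}$$
By (5), the convex function $f_d(\xi)=\xi-2+(2+1/d)e^{-\xi}$ is positive at $\lambda$. It decreases with $d$, and
$$f_2(3/4),\quad f_2(1.35),\quad f_3(1.44),\quad f_4(1.49)$$
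are all negative. Convexity and $\lambda>3/4$ now give
$$\lambda>\begin{cases}1.35,&d=2,\\1.44,&d=3,\\1.49,&d\ge4.\end{cases}\tag{11}$$
This completes the proof. ■

*Proof of Theorem 4:* If $d=0$, the bound holds because $\alpha>1$. If $d=1$ and there is a doubleton, the right side exceeds $(m-2)+1.25+1.9>m+1$. In all other cases, Lemma 3 allows us to apply Lemma 1 with $\ell=1.35$, and $\gamma(1.35)<1.9$. ■

For the exact bound, we remove the smallest element and divide its probability equally among other elements.

*Claim 3:* Suppose that $P$ is discrete. Let $S$ be a set of $h\ge2$ elements that contains $k$ and omits fewer than $d$ elements. Let $D\ge1$ be the random number of unused elements in $S$. Then
$$\lambda A(h)\le\ln h-\mathbb E\ln D.$$

*Proof:* Let $r_a=p_a+p_k/(h-1)$ for $a\in S$, and $r_a=p_a$ otherwise. Then $Q=(r_1,\dots,r_{k-1})$ has total mass one.

Consider the pairs $(\sigma,c)$ in which $\sigma$ is an assignment and $c\in S$ is unused by $\sigma$. Interchanging the elements $c$ and $k$ gives an assignment $\sigma'$ that avoids $k$, with $\sigma'=\sigma$ if $c=k$. The map $(\sigma,c)\mapsto(\sigma',c)$ is injective. Since $r_c\ge r_k$, it does not decrease the weight computed with $(r_1,\dots,r_k)$. Consequently,
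$$hP(\overline\psi)\ge hQ(\overline\psi)\ge P(\overline\psi)\,\mathbb E\Big[D\prod_{a\in S}(r_a/p_a)^{X_a}\Big].$$
Jensen's inequality and (4) give
$$\ln h\ge\mathbb E\ln D+\sum_{a\in S}\lambda_a\ln\Big(1+\frac{\lambda}{(h-1)\lambda_a}\Big).$$
For $b>0$, the function $\xi\ln(1+b/\xi)$ increases in $\xi$. Each of the $h$ summands is therefore at least $\lambda\ln\frac h{h-1}$, proving the claim.

*Proof of Theorem 5:* We begin with two properties of $K(m)$. The function $f(x)=(1-x)^{2m-1}-1+mx$ is convex on $[0,1]$, with $f(0)=0$, $f'(0)<0$, and $f(1/m)>0$. Hence $K(m)$ is finite, and its defining inequality holds for all integers from $m$ to $K(m)$. For an integer $h>m$, that inequality can be written as
$$h\ln\frac h{h-m}\ge(2m-1)A(h).\tag{12}$$
If $m<h\le\alpha(2)m$, the left side is $mA(h/m)\ge2m$. By (1), the right side is at most $(2m-1)(1+\frac1{2m})<2m$. Thus
$$K(m)\ge\lfloor\alpha(2)m\rfloor\ge\lfloor5m/4\rfloor.\tag{13}$$

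*The upper bound.* Assume that $k>K(m)$. By (13), $k>5m/4$, which means that $k\le5d-1$. If $d=1$, then $m\le3$, contradicting Fact 3. So $d\ge2$, and (10) and (11) hold. Also $d=\sum_az_a<ke^{-\lambda}$, so
$$3.85\,d<de^\lambda<k\le5d-1.\tag{14}$$
Since (12) fails at $h=k$,
$$k\ln\frac kd<(2m-1)A(k).\tag{15}$$

Define
$$\theta=2m-1-k\lambda,\qquad w=(1-p_k)^n,\qquad L=k\ln\frac{kw}d.$$
Claim 3, applied to the set of all elements, gives $\lambda A(k)\le\ln(k/d)$. By (15), $\theta>0$. We derive incompatible lower and upper bounds on $L$.

Observe that $k(2-\lambda)=2d+1+\theta$. By (5) and (10),
$$w\ge z_k\ge\frac{d(2-\lambda)}{2d+1}=\frac dk\Big(1+\frac\theta{2d+1}\Big).$$
Since $\ln(1+x)\ge2x/(2+x)$ for $x\ge0$,
$$L\ge\frac{k\theta}{2d+1+\theta/2}>0.\tag{16}$$
On the other hand, $\ln w=-\lambda A(n/\lambda)$, so (15) gives
$$L<(2m-1)A(k)-k\lambda A(n/\lambda)=\theta A(k)+k\lambda\big(A(k)-A(n/\lambda)\big).\tag{17}$$

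*Claim 4:* $\theta<0.9$.

*Proof:* We use $\theta=k(2-\lambda)-2d-1$ together with (11) and (14). For $d=2$, we get $\theta<9\cdot0.65-5=0.85$. For $d=3$, we get $\theta<14\cdot0.56-7=0.84$.

For $d\ge4$, we have $k>4e^{1.49}$, so $k\ge18$. Also $2m-1<1.6k$, since $k>5m/4$. By (17), (1), and $A(n/\lambda)>1$,
$$L<\theta+(2m-1)(A(k)-1)<\theta+\frac{0.8k}{k-1}<\theta+0.85.$$
By (16), $L>\theta/(2-\lambda)>1.96\,\theta$. Hence $\theta<0.85/0.96<0.9$, proving the claim.

*Claim 5:* For every element $a$, we have $\lambda_a-\lambda<2.8$.

*Proof:* Apply Claim 3 with $S=\{2,\dots,k\}$. Here $D=d-1$ with probability $z_1$, and $D=d$ otherwise. Thus
$$\lambda A(k)\le\lambda A(k-1)\le\ln\frac kd-\frac{A(k)}k+z_1\ln\frac d{d-1}.$$
Multiplying by $k$ and using (15),
$$(1-\theta)A(k)<z_1\,k\ln\frac d{d-1}.$$
By (14) and (1), the coefficient of $z_1$ is at most $9\ln2<6.25$ for $d=2$, and at most $5A(d)\le6.25$ for $d\ge3$. Claim 4 gives $z_1>0.1/6.25$. By (5), $\lambda_1<\ln62.5<4.14$. The claim follows from $\lambda_a\le\lambda_1$ and $\lambda>1.35$.

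Now let $N=\sum_a(\lambda_a-\lambda)=n-k\lambda\ge0$. The inequality $e^{-x}\le1-x/3$ holds at both ends of $[0,2.8]$, hence throughout by convexity. By (5) and Claim 5,
$$z_a\le w\Big(1-\frac{p_a-p_k}{1-p_k}\Big)^n\le we^{-(\lambda_a-\lambda)}\le w\Big(1-\frac{\lambda_a-\lambda}3\Big).$$
Summing over $a$ gives $d\le w(k-N/3)$, and therefore
$$L\ge-k\ln\Big(1-\frac N{3k}\Big)\ge\frac N3.\tag{18}$$
Since $n/\lambda=k+N/\lambda$, (17) and the derivative bound in (1) give
$$L<\theta A(k)+\frac{kN}{2(k-1)^2}.$$
By (16) and Claim 4, $\theta\le L(2d+1.45)/k$. By (18), $N\le3L$. Substituting and dividing by $L$,
$$1<A(k)\,\frac{2d+1.45}k+\frac{3k}{2(k-1)^2}.$$
By (14), $k\ge8$. The fraction $(2d+1.45)/k$ is at most $5.45/8<0.69$ for $d=2$, and at most $(2+1.45/3)/3.85<0.69$ for $d\ge3$. The right side is thus less than
$$\frac{15}{14}\cdot0.69+\frac{24}{98}<0.99.$$
This contradiction proves that $\widehat k\le K(m)$.

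*Equality.* Consider $1^22^2\cdots(m-1)^2m$. For $m=2$ we have $\widehat k=2=K(2)$, so let $m\ge3$. The PML distribution of this pattern is uniform. This is a special case of a result on 1-uniform patterns quoted in [8], and we include a short proof.

Vary two positive probabilities $x,y$ while keeping their sum fixed. The pattern probability is a linear combination of
$$1,\quad x+y,\quad x^2+y^2,\quad xy(x+y),\quad x^2y^2.$$
The last coefficient is positive, because there are at least two doubletons and $k\ge m$. The probability is therefore a strictly convex function of $xy\in[0,(x+y)^2/4]$, and is maximized only at endpoints. Since $xy>0$, we must have $x=y$.

The uniform distribution over $h\ge m$ elements gives the pattern probability
$$U(h)=\frac{h!}{(h-m)!\,h^{2m-1}},\qquad\text{and for }h>m,\qquad\frac{U(h)}{U(h-1)}=\frac{(1-1/h)^{2m-1}}{1-m/h}.$$
This ratio never equals 1, because $h$ does not divide $(h-1)^{2m-1}$. Hence $U$ has its unique maximum at $h=K(m)$, and $\widehat k=K(m)$.

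Finally, Theorem 4 applied to this pattern gives $K(m)<\alpha(2)(m-1)+1.9<\alpha(2)m+0.65$. ■

*Proof of Corollary 6:* For $M>0$ we have $A(1+1/M)=(1+1/M)\ln(M+1)$. Hence $\alpha(\mu)\le1+1/M$ whenever $\mu$ is at least this value. Taking $M=m$, Corollary 2 gives $\widehat k<m+1$ in the first case.

In the second case take $M=10(m-1)$. Then
$$A(1+1/M)\le\ln(10m)+\frac{\ln11}{10}<\ln m+3,$$
and Theorem 4 gives $\widehat k<(m-1)+0.1+1.9=m+1$.

For the converse, the arithmetic-geometric mean inequality bounds the pattern probability under any $m$-element distribution by $m!/m^{rm}$. The uniform distribution over $m+1$ elements exceeds this by the factor $(m+1)(1+1/m)^{-rm}>(m+1)e^{-r}\ge1$. ■

*Proof of Theorem 7:* The hypothesis gives $\varphi_1<m/46$. Since $\alpha(2)<1.26$ and $1.26+2.74/46<4/3$, the second inequality of the theorem holds. For the remaining assertions, Fact 2 and Corollary 2 allow us to assume that $\varphi_1\ge1$.

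We test the optimality of $P$ by adding a new element, in the spirit of Lindsay's gradient condition for mixtures [14]. Let $\nu=nP$. By (3), every $Q$ satisfies
$$Q(\overline\psi)\le(|Q|/n)^n\,\nu(\overline\psi)\le e^{|Q|-n}\,\nu(\overline\psi).\tag{19}$$
Let $\overline\psi'$ be $\overline\psi$ with one singleton deleted, and let $\overline\psi''$ be $\overline\psi$ with one doubleton deleted. Put
$$\beta=\frac{\varphi_1\,\nu(\overline\psi')}{\nu(\overline\psi)}>0.$$
We show that $\beta<1/2$.

Draw an assignment of $\overline\psi'$ with probability proportional to its weight under $\nu$. Let $\pi_a$ be the probability that element $a$ receives a doubleton, so that $\sum_a\pi_a=\varphi_2$.

First add to $\nu$ an element of mass 2. Counting the assignments that leave it unused or give it a doubleton, (19) yields
$$\nu(\overline\psi)+4\varphi_2\nu(\overline\psi'')\le e^2\nu(\overline\psi),$$
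so $\varphi_2\nu(\overline\psi'')\le1.6\,\nu(\overline\psi)$. In an assignment of $\overline\psi'$, replace a given doubleton by the deleted singleton. This is an injection into the assignments of $\overline\psi''$, and it divides the weight by $\lambda_a$, where $a$ is the doubleton's element. Summing over the doubletons gives $\varphi_2\nu(\overline\psi'')\ge\nu(\overline\psi')\sum_a\pi_a/\lambda_a$. Hence
$$\beta\sum_a\frac{\pi_a}{\lambda_a}\le1.6\,\varphi_1.\tag{20}$$

Next, starting again from $\nu$, halve $\lambda_a$ and add an element of mass 1. The assignments that put a singleton on the new element and a doubleton on $a$ have total weight $\varphi_1\nu(\overline\psi')\pi_a/4$. By (19),
$$\beta\pi_a\le4e^{1-\lambda_a/2}.\tag{21}$$

Let $\Lambda=2\ln(50m/\varphi_2)$. By (5), a random assignment of $\overline\psi$ uses each element with $\lambda_a>\Lambda$ with probability at least $1-1/2500$. It uses at most $m$ elements in all, so there are at most $1.01m$ such elements. Applying (21) to them and (20) to the rest,
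$$\beta\varphi_2\le1.6\,\varphi_1\Lambda+1.01m\cdot4e\cdot\frac{\varphi_2}{50m}<(0.27+0.22)\,\varphi_2.$$
Thus $\beta<1/2$.

Returning to assignments of $\overline\psi$, each singleton is sent to the continuous part with probability $\lambda_0\nu(\overline\psi')/\nu(\overline\psi)$. Therefore $\mathbb EX_0=\beta\lambda_0$. By (4), $\lambda_0=0$, so $P$ is discrete.

Similarly, $s_a\le\beta\lambda_a<\lambda_a/2$ for every element $a$. Together with $\lambda_a\ge2(1-z_a)-s_a$, this gives $\lambda_a\ge\frac43(1-z_a)$. Since $\rho(0.6)<4/3$, (6) shows that $\lambda_a>0.6$. Lemma 1 and $\gamma(0.6)<4$ complete the proof. ■
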